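# A two-level overlapping Schwarz method without oversampling and with a quasi-optimal partition of unity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-level overlapping Schwarz preconditioners for piecewise linear discretizations of scalar high contrast elliptic problems, on shape regular meshes that resolve the coefficient. The bound of Wang, Chung and Kim for energy minimizing coarse basis functions requires oversampling regions that grow with the contrast. We first keep their auxiliary space and partition of unity, and construct basis functions that need no oversampling. The condition number is $O(1+\Lambda^{-1})$, where $\Lambda$ is the eigenvalue tolerance. We then construct, with one linear solve per subdomain, a partition of unity that splits every function with minimal energy up to a constant factor. It gives a two-sided condition number estimate for every coarse space. It also gives a coarse space, supported in the overlapping subdomains, that matches any local construction of prescribed range which is robust for all coefficients, in both dimension and condition number up to constant factors. The constants depend only on the space dimension, the shape regularity, the variation of the coefficient within one element, and the numbers of colors and of nearby subdomains.

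**Key words.** overlapping Schwarz method, high contrast, coarse problem, partition of unity, Hardy inequality

**AMS(MOS) subject classifications.** 65F10, 65N30, 65N55

## 1. Introduction

We are concerned with preconditioners for the piecewise linear finite element discretization of

$$-\nabla\cdot(\rho\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^r$, $r=2,3$, is a polygon or polyhedron. The scalar coefficient $\rho$ is resolved by the mesh, and its jumps between elements are arbitrary.

Wang, Chung and Kim [18] build a coarse space from the constrained energy minimizing functions of [3]. On each non-overlapping subdomain they select the eigenfunctions with eigenvalue below a tolerance $\Lambda$. Each of them yields a basis function supported in $k$ layers of neighboring subdomains. Their main theorem gives a stable decomposition with a constant depending only on $\Lambda$, provided that $k$ is large enough in terms of $\rho$ and the partition of unity. Their estimate asks for $k$ to grow like the logarithm of the contrast. Such a requirement also appears in the hybrid preconditioner of [6] and in the recent work of Xie, Chung and Fu [19]; see [12] for other variants.

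Coarse spaces from eigenproblems on overlapping regions, such as [4, 7] and GenEO [14], are robust without oversampling. These methods, like [18], take a partition of unity as input, and the size of the coarse problem depends on it [6]. Multiscale partitions of unity were used in [8] to reduce this size, and a pointwise criterion for a good partition was given in [9]. Energy minimizing partitions were proposed in [16, 17, 20]. To our knowledge, no partition of unity has been proved to be nearly the best one for every coefficient.

We improve the theorem of [18] in two steps. The constants below are independent of the contrast, the mesh size, the subdomain size and the overlapping width.

1. **No oversampling** (Theorem 4.3). With the auxiliary space and the partition of unity of [18], a different energy minimization gives the bound $C(1+\Lambda^{-1})$ with $k=0$. There is one basis function for each auxiliary function, as in [18].

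2. **A quasi-optimal partition of unity** (Theorems 5.3 and 5.6). One sweep of local linear solves gives a partition of unity whose splitting of any function has, up to a constant, the least energy among all splittings. The resulting condition number estimate is two-sided for every coarse space. We use this partition to define a second coarse space with $k=0$, from eigenproblems on patches of $2q+1$ layers. Suppose that another method has supports within $q$ layers, chooses the number of its basis functions from the coefficient within $q$ layers, and has stable decomposition constant $K_*$ for all coefficients. With $\Lambda$ a suitable multiple of $1/K_*$, our space has constant $CK_*$ and at most $C$ times as many basis functions, for every coefficient. Here $C$ also depends on the number of subdomains within $2q+2$ layers.

For $q=0$, the second result compares our space with GenEO for every partition of unity, and with the auxiliary space of [18]. Section 6 shows that the saving over the latter can be an unbounded factor. We make no new claim about the truncated basis functions of [18], which we replace. We also do not claim that our dimension is minimal among coarse spaces designed with global knowledge of $\rho$.

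The main new tool is that a nonnegative partition of unity of minimal energy satisfies a Hardy inequality on every subdomain, with an absolute constant. Testing an equation with a multiple of $v^2$ is the classical way to obtain Hardy inequalities from positive supersolutions; see [5, 10]. Hardy inequalities were used in the Schwarz analysis of the Laplacian in [13]. Two-level estimates through approximation in a smoother norm are standard in algebraic multigrid, and [11] applies them to overlapping smoothers. Our notion of a local construction is close to the fixed-visibility rules that Ye [21] uses to bound approximation errors from below.

Section 2 contains the constructions, and Section 3 recalls the preconditioner. The two coarse spaces are analyzed in Sections 4 and 5, and Section 6 gives an example.

## 2. Energy minimizing basis functions and partitions of unity

Let $\mathcal T_h$ be a shape regular conforming simplicial mesh of $\Omega$. Let $V_h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$, and let $X$ be the set of nodes not on $\partial\Omega$. A *region* $D$ is a union of closed elements. We denote by $V(D)$ the restriction of $V_h$ to $D$, and put

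$$a_D(v,w)=\int_D\rho\,\nabla v\cdot\nabla w\,dx,\qquad a=a_{\overline\Omega}.$$

We abbreviate $a(v,v)$ by $a(v)$, and likewise for other forms. A bounded positive coefficient is *admissible* if, for a fixed constant $C_\rho$,

$$\operatorname{ess\,sup}_\tau\rho\le C_\rho\operatorname{ess\,inf}_\tau\rho\qquad\forall\tau\in\mathcal T_h. \tag{2.1}$$

This is the assumption made in [18], and it is in force throughout.

Let $\{\Omega_i\}_{i=1}^N$ be a non-overlapping partition into regions. Let $\Omega_i'$ be a region containing every element that touches $\Omega_i$. We denote by $X_i$ the set of nodes in $X$ all of whose elements lie in $\Omega_i'$, so that $X\cap\Omega_i\subset X_i$. The local space $V_i$ consists of the functions in $V_h$ that vanish on $X\setminus X_i$.

We use $N_c$ colors such that subdomains $\Omega_i'$ of the same color share no element. Then at most $N_c$ of the sets $X_i$ meet a given element, and no edge meets two sets $X_i$ of the same color.

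Indices $i,j$ are *neighbors* if $\Omega_i'\cap\Omega_j'\ne\emptyset$. Let $B(i,L)$ be the set of indices within $L$ steps of $i$, and put

$$\omega_{i,L}=\bigcup_{j\in B(i,L)}\Omega_j',\qquad b_L=\max_i|B(i,L)|.$$

The symbols $\lesssim$ and $\simeq$ hide constants that depend only on $r$, the shape regularity, $C_\rho$ and $N_c$.

A *partition of unity* is a map $\theta=(\theta_1,\dots,\theta_N):X\to\mathbb R^N$ with

$$\theta_i\ge0,\qquad \theta_i=0\text{ on }X\setminus X_i,\qquad \sum_i\theta_i=1.$$

These maps form a compact convex set $\mathcal P$. Products are taken nodewise: $\chi v$ is the function in $V_h$ with nodal values $\chi(x)v(x)$. For this, $v$ need only be defined where $\chi\neq0$.

**Eigenvalue problems.** Two positive semidefinite forms $\mathfrak a,\mathfrak s$ on a finite dimensional space have a common orthogonal basis. A basis vector $\phi$ has the eigenvalue $\mathfrak a(\phi)/\mathfrak s(\phi)$, taken to be $\infty$ if $\mathfrak s(\phi)=0$. We *select* the vectors with eigenvalue less than $\Lambda>0$, and let $\pi$ delete the other components. Then

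$$\mathfrak a(v-\pi v)\le\mathfrak a(v),\qquad \mathfrak s(v-\pi v)\le\Lambda^{-1}\mathfrak a(v). \tag{2.2}$$

The form $\mathfrak a-\Lambda\mathfrak s$ is negative definite on the span of the selected vectors. By Sylvester's law of inertia, no subspace of larger dimension has this property.

**The first coarse space.** Let $\tilde\theta\in\mathcal P$ satisfy, for some $\gamma\in(0,1]$,

$$\tilde\theta_i\ge\gamma\quad\text{on }X\cap\Omega_i,\qquad i=1,\dots,N. \tag{2.3}$$

This holds with $\gamma=1/N_c$ whenever $\tilde\theta_i$ is a largest component on $\Omega_i$. In particular it holds for the choice in [18], where the nonzero components at each node are equal.

We extend each $\tilde\theta_l$ to a continuous piecewise linear function, with any values on $\partial\Omega$, and set

$$\tilde s_D(v,w)=\int_D\rho\sum_l|\nabla\tilde\theta_l|^2\,vw\,dx.$$

As in [18], we solve the eigenproblem for $(a_{\Omega_i},\tilde s_{\Omega_i})$ on $V(\Omega_i)$. The selected vectors are $\tilde\phi_j^{(i)}$, $1\le j\le\tilde l_i$, and the projection is $\tilde\pi_i$. Extended by zero as discontinuous functions, these vectors span the auxiliary space $V_{aux}$.

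We next refine $\tilde\theta$. For a nonempty $J\subset\{1,\dots,N\}$ and $x\in X$, define

$$\chi_J(x)=\gamma^{-1}\operatorname{meas}\bigl\{\sigma\in(0,\gamma):\ \{l:\tilde\theta_l(x)>\sigma\}=J\bigr\}. \tag{2.4}$$

Let $D_J$ be the union of the elements having a vertex where $\chi_J\neq0$. Sets $J$ with $\chi_J\equiv0$ are discarded. For a regular partition, the $D_J$ are the subdomain interiors and the face, edge and vertex parts of the overlap.

For $p\in V_{aux}$, let

$$z_Jp=\operatorname{argmin}\{a_{D_J}(z)+\tilde s_{D_J}(z-p):\ z\in V(D_J)\}. \tag{2.5}$$

No condition is imposed on $\partial D_J\setminus\partial\Omega$. If the minimizer is not unique, we take the one of least Euclidean norm. Thus $z_J$ is linear, and $z_Jp=0$ if $p$ vanishes on the elements of $D_J$. The basis functions and the coarse space are

$$\Psi_j^{(i)}=\sum_J\chi_J\,z_J\tilde\phi_j^{(i)},\qquad V_{cem}=\operatorname{span}\{\Psi_j^{(i)}\}.$$

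**Energy minimizing partitions of unity.** Let $\rho_\tau$ be the mean of $\rho$ on $\tau$, and let $h_\tau$ be the diameter of $\tau$. For an edge $e=xy$ with a fixed orientation, put

$$\rho_e=\sum_{\tau\supset e}\rho_\tau h_\tau^{r-2},\qquad d_ev=v(x)-v(y),\qquad \bar v_e=\tfrac12(v(x)+v(y)).$$

By scaling, every linear function $v$ on $\tau$ satisfies

$$a_\tau(v)\simeq\rho_\tau h_\tau^{r-2}\sum_{e\subset\tau}(d_ev)^2. \tag{2.6}$$

This comparison with a graph Laplacian is well known; see, e.g., [2].

Let $E$ be the set of edges with both ends in $X$. For scalar or vector valued functions on $X$, define

$$\mathcal E(t,w)=\sum_{e\in E}\rho_e\,d_et\cdot d_ew,\qquad g_t(x)=\tfrac12\sum_{e\in E,\ e\ni x}\rho_e|d_et|^2.$$

We write $\langle\mu,w\rangle=\sum_{x\in X}\mu(x)w(x)$. For $v\in V_h$ we then have

$$\langle g_t,v^2\rangle=\sum_{e\in E}\rho_e|d_et|^2\,\overline{(v^2)}_e,\qquad \mathcal E(v)\lesssim a(v). \tag{2.7}$$

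The *global* partition of unity $\theta^{glb}$ is any minimizer of $\mathcal E(\theta)$ over $\mathcal P$. It is the nonnegative, edge-based counterpart of the bases in [16, 17, 20].

The *local* partition of unity avoids this global problem. For each color $\nu=1,\dots,N_c$, let $U_\nu$ be the union of the $X_i$ of that color, and let $F_\nu=U_\nu\setminus\bigcup_{\nu'<\nu}U_{\nu'}$. Starting from $\mu_0=0$, we define

$$t_\nu=\operatorname{argmin}\bigl\{\mathcal E(t)+\langle\mu_{\nu-1},(1-t)^2\rangle:\ t=0\text{ on }X\setminus U_\nu,\ t=1\text{ on }F_\nu\bigr\}, \tag{2.8}$$

$$\mu_\nu=g_{t_\nu}+(1-t_\nu)^2\mu_{\nu-1}. \tag{2.9}$$

We again take the minimizer of least norm. Truncation to $[0,1]$ increases neither the functional nor the norm, so $0\le t_\nu\le1$. Problem (2.8) splits into independent sparse linear systems, one on each $X_i$ of color $\nu$. For $i$ of color $\nu$, set

$$\theta_i^{loc}=t_\nu\prod_{\nu'>\nu}(1-t_{\nu'})\ \text{ on }X_i,\qquad \theta_i^{loc}=0\ \text{ elsewhere}.$$

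Every node lies in some $F_\nu$, so $\sum_i\theta_i^{loc}=1-\prod_\nu(1-t_\nu)=1$. Hence $\theta^{loc}\in\mathcal P$. By induction on the color, $\theta_i^{loc}$ depends only on $\rho$ in $\omega_{i,N_c}$.

**The second coarse space.** For $\theta\in\mathcal P$, define the diagonal forms

$$s_i(v,w)=\langle g_{\theta_i},vw\rangle,\qquad s(v,w)=\sum_is_i(v,w)=\langle g_\theta,vw\rangle.$$

The form $s_i$ involves only nodes in $\Omega_i'$. Fix $L\ge0$ and solve

$$a_{\omega_{i,L}}(\phi,w)=\lambda\,s_i(\phi,w)\qquad\forall w\in V(\omega_{i,L}). \tag{2.10}$$

The selected vectors are $\phi_j^{(i)}$, $1\le j\le l_i$, and the projection is $\pi_i$. We put

$$V_{pu}=\operatorname{span}\{\theta_i\phi_j^{(i)}\}.$$

Each $\theta_i\phi_j^{(i)}$ lies in $V_i$. This way of forming a space from local eigenfunctions follows [1, 8, 14]. What is new is the choice $\theta=\theta^{loc}$ or $\theta^{glb}$, and its consequences.

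## 3. Two-level overlapping Schwarz algorithm

Let $A$ be the stiffness matrix, $R_i$ the restriction to $X_i$, and $A_i=R_iAR_i^T$. For a coarse space $V_0\subset V_h$, let the rows of $R_0$ be a basis of $V_0$, and let $A_0=R_0AR_0^T$. The one-level and two-level preconditioners are

$$M_1^{-1}=\sum_{i=1}^NR_i^TA_i^{-1}R_i,\qquad M^{-1}=M_1^{-1}+R_0^TA_0^{-1}R_0.$$

We define

$$\|v\|_*^2=\min\Bigl\{\sum_{i=1}^Na(v_i):\ v=\sum_{i=1}^Nv_i,\ v_i\in V_i\Bigr\},\qquad K(V_0)=\max_{u\ne0}\min_{u_0\in V_0}\frac{a(u_0)+\|u-u_0\|_*^2}{a(u)}.$$

Thus $K(V_0)$ is the best value of the constant $C_0^2$ in the stable decomposition of [18]. The abstract Schwarz theory [15, Chapter 2] gives

$$\|v\|_*^2=v^TM_1v,\qquad \lambda_{\min}(M^{-1}A)=1/K(V_0),\qquad 1\le\lambda_{\max}(M^{-1}A)\le N_c+1.$$

Hence $K(V_0)\ge1/(N_c+1)$, and the condition number satisfies

$$K(V_0)\le\kappa(M^{-1}A)\le(N_c+1)K(V_0). \tag{3.1}$$

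For $v_i\in V_i$ and $\mu\ge0$, the coloring gives

$$a\Bigl(\sum_iv_i\Bigr)\le N_c\sum_ia(v_i),\qquad \Bigl\langle\mu,\Bigl(\sum_iv_i\Bigr)^2\Bigr\rangle\le N_c\sum_i\langle\mu,v_i^2\rangle. \tag{3.2}$$

In particular, any decomposition $u=u_0+\sum_{i\ge1}u_i$ with $u_i\in V_i$ satisfies

$$a(u_0)\le2a(u)+2N_c\sum_{i\ge1}a(u_i). \tag{3.3}$$

It is therefore enough to estimate the local components.

## 4. Analysis of condition numbers using $V_{cem}$ as a coarse space

We begin with a product estimate.

**Lemma 4.1.** *Let $\chi:X\to[0,1]$, and let the region $D$ contain every element having a vertex where $\chi\ne0$. Then*

$$a(\chi v)\lesssim a_D(v)+\langle g_\chi,v^2\rangle\qquad\forall v\in V(D).$$

*Proof.* Only elements of $D$ contribute to $a(\chi v)$. On an edge $e\in E$ of such an element, we have $d_e(\chi v)=\bar\chi_e\,d_ev+\bar v_e\,d_e\chi$ and $\bar v_e^2\le\overline{(v^2)}_e$. Hence

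$$(d_e(\chi v))^2\le2(d_ev)^2+2(d_e\chi)^2\,\overline{(v^2)}_e.$$

On an edge with an end on $\partial\Omega$, both $v$ and $\chi v$ vanish at that end, so $|d_e(\chi v)|\le|d_ev|$. We multiply by $\rho_\tau h_\tau^{r-2}$, sum, and use (2.6) and (2.7). ∎

**Lemma 4.2.** *Under (2.3), the functions (2.4) have the following properties.*

(a) *$\sum_J\chi_J=1$ on $X$, and each element lies in at most $(r+1)N_c$ regions $D_J$.*

(b) *If $i\in J$, then $\chi_J=0$ on $X\setminus X_i$, and $D_J\subset\Omega_i'$. If $i\notin J$, then $D_J$ contains no element of $\Omega_i$.*

(c) *$\langle g_{\chi_J},v^2\rangle\lesssim\gamma^{-2}\,\tilde s_{D_J}(v)$ for all $v\in V(D_J)$.*

*Proof.* Fix $x\in X$, and write $J_\sigma(x)=\{l:\tilde\theta_l(x)>\sigma\}$ for $0<\sigma<\gamma$. By (2.3), this set contains every $i$ with $x\in\Omega_i$, so it is nonempty. It is contained in $\{l:x\in X_l\}$, which has at most $N_c$ members. The sets $J_\sigma(x)$ are nested, so at most $N_c$ different ones occur. This proves (a).

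If $\chi_J(x)>0$, then $J=J_\sigma(x)$ for some $\sigma$. Thus $x\in X_i$ for every $i\in J$, and $x\notin\Omega_i$ for every $i\notin J$. This proves (b).

For (c), let $e=xy\in E$ be an edge of $\tau$. The sets $J_\sigma(x)$ and $J_\sigma(y)$ agree unless $\sigma$ lies between $\tilde\theta_l(x)$ and $\tilde\theta_l(y)$ for some $l$. Therefore

$$|d_e\chi_J|\le\gamma^{-1}\sum_l|d_e\tilde\theta_l|.$$

At most $N_c$ terms are nonzero, so

$$(d_e\chi_J)^2\le N_c\gamma^{-2}h_\tau^2\sum_l\bigl|\nabla\tilde\theta_l|_\tau\bigr|^2.$$

If $d_e\chi_J\ne0$, all elements containing $e$ lie in $D_J$. By (2.7),

$$\langle g_{\chi_J},v^2\rangle\lesssim\gamma^{-2}\sum_{\tau\subset D_J}\Bigl(\sum_l\bigl|\nabla\tilde\theta_l|_\tau\bigr|^2\Bigr)\rho_\tau h_\tau^r\sum_{x\text{ vertex of }\tau}v(x)^2.$$

By (2.1) and scaling, $\rho_\tau h_\tau^r\sum_xv(x)^2\lesssim\int_\tau\rho v^2\,dx$. This proves (c). ∎

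We can now remove the oversampling.

**Theorem 4.3.** *Let $\tilde\theta\in\mathcal P$ satisfy (2.3). For every admissible $\rho$ and every $\Lambda>0$, each $\Psi_j^{(i)}$ belongs to $V_i$ and is computed from problems posed inside $\Omega_i'$. Moreover, $\dim V_{cem}\le\dim V_{aux}$ and*

$$K(V_{cem})\lesssim\gamma^{-2}(1+\Lambda^{-1}).$$

*For the partition of unity of [18], this gives $\kappa(M^{-1}A)\lesssim1+\Lambda^{-1}$.*

*Proof.* By Lemma 4.2(b), $z_J\tilde\phi_j^{(i)}=0$ when $i\notin J$. For the remaining sets $J$, we have $D_J\subset\Omega_i'$, and $\chi_J$ vanishes outside $X_i$. This proves the first assertion. The dimension bound is clear.

Given $u\in V_h$, let $p\in V_{aux}$ equal $\tilde\pi_i(u|_{\Omega_i})$ on each $\Omega_i$. By (2.2),

$$\sum_i\tilde s_{\Omega_i}(u-p)\le\Lambda^{-1}a(u). \tag{4.1}$$

Put $v_J=u|_{D_J}-z_Jp$, and define

$$u_0=\sum_J\chi_J\,z_Jp\in V_{cem},\qquad u_i=\sum_{J:\ \min J=i}\chi_Jv_J\in V_i.$$

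Then $u=u_0+\sum_iu_i$ by Lemma 4.2(a).

Since $z_Jp$ minimizes the quadratic functional in (2.5), the value of that functional at $u$ exceeds the minimum by exactly $a_{D_J}(v_J)+\tilde s_{D_J}(v_J)$. The minimum is nonnegative, so

$$a_{D_J}(v_J)+\tilde s_{D_J}(v_J)\le a_{D_J}(u)+\tilde s_{D_J}(u-p).$$

We apply in turn the finite overlap in Lemma 4.2(a), Lemmas 4.1 and 4.2(c), the last inequality, and (4.1):

$$
\begin{aligned}
\sum_ia(u_i)&\lesssim\sum_Ja(\chi_Jv_J)\lesssim\gamma^{-2}\sum_J\bigl(a_{D_J}(v_J)+\tilde s_{D_J}(v_J)\bigr)\\
&\le\gamma^{-2}\sum_J\bigl(a_{D_J}(u)+\tilde s_{D_J}(u-p)\bigr)\lesssim\gamma^{-2}(1+\Lambda^{-1})\,a(u).
\end{aligned}
$$

The result follows from (3.3) and (3.1). ∎

In [18], the coarse component is compared with its global counterpart, and the difference is bounded by a global Poincaré inequality, which introduces the contrast. Above, each $z_Jp$ is compared directly with $u$, so no such inequality is needed.

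## 5. Analysis of condition numbers using the energy minimizing partitions of unity

We first record an elementary estimate. Let $t$ and $w$ be functions on $X$ with values in the same Euclidean space, such that $w\mp t$ is constant. For $v\in V_h$ and $e\in E$,

$$d_e(v^2w)=\pm\overline{(v^2)}_e\,d_et+2\bar v_e\,(d_ev)\,\bar w_e.$$

Using (2.7), $\bar v_e^2\le\overline{(v^2)}_e$ and the Cauchy–Schwarz inequality, we obtain

$$\bigl|\mathcal E(t,v^2w)\mp\langle g_t,v^2\rangle\bigr|\le2\max_X|w|\;\langle g_t,v^2\rangle^{1/2}\,\mathcal E(v)^{1/2}. \tag{5.1}$$

The next two lemmas are Hardy inequalities. In both, the weight contains *all* components of the partition of unity, while $v$ is supported in a single subdomain.

**Lemma 5.1.** *For $\theta=\theta^{glb}$, every $l$, and every $v\in V_l$,*

$$\langle g_\theta,v^2\rangle\le8\,\mathcal E(v).$$

*Proof.* Let $\mathbf e_l$ be the $l$-th unit vector, and put $w=\mathbf e_l-\theta$. For small $\varepsilon>0$, consider

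$$\theta+\varepsilon v^2w=(1-\varepsilon v^2)\theta+\varepsilon v^2\mathbf e_l.$$

At each node this is a convex combination of $\theta$ and $\mathbf e_l$. It equals $\theta$ outside $X_l$, so it belongs to $\mathcal P$. Minimality gives $\mathcal E(\theta,v^2w)\ge0$.

Now $w+\theta$ is constant and $|w|\le\sqrt2$. Hence (5.1) yields

$$\langle g_\theta,v^2\rangle\le2\sqrt2\,\langle g_\theta,v^2\rangle^{1/2}\mathcal E(v)^{1/2},$$

which is the claim. ∎

**Lemma 5.2.** *For $\theta=\theta^{loc}$, every $l$, and every $v\in V_l$,*

$$\langle g_\theta,v^2\rangle\le8N_c^3\,\mathcal E(v).$$

*Proof.* We first estimate $y_\nu=\langle\mu_\nu,v^2\rangle^{1/2}$. By (2.9), $\langle g_{t_\nu},v^2\rangle\le y_\nu^2$. The Euler–Lagrange equation of (2.8) is

$$\mathcal E(t_\nu,\varphi)=\langle\mu_{\nu-1},(1-t_\nu)\varphi\rangle\quad\text{for all }\varphi\text{ vanishing outside }U_\nu\setminus F_\nu. \tag{5.2}$$

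Let $\nu_0$ be the color of $l$. For $\nu=\nu_0$, the function $\varphi=v^2(1-t_\nu)$ is allowed in (5.2), because $X_l\subset U_\nu$ and $t_\nu=1$ on $F_\nu$. By (2.9), (5.2) and (5.1),

$$y_\nu^2=\langle g_{t_\nu},v^2\rangle+\mathcal E\bigl(t_\nu,v^2(1-t_\nu)\bigr)\le2y_\nu\,\mathcal E(v)^{1/2}.$$

Thus $y_{\nu_0}\le2\mathcal E(v)^{1/2}$.

For $\nu>\nu_0$, the function $\varphi=v^2t_\nu$ is allowed, because $t_\nu=0$ outside $U_\nu$ and $X_l\cap F_\nu=\emptyset$. Now (5.2) and (5.1) give

$$\langle g_{t_\nu},v^2\rangle\le\langle\mu_{\nu-1},t_\nu(1-t_\nu)v^2\rangle+2y_\nu\,\mathcal E(v)^{1/2}.$$

We add $\langle\mu_{\nu-1},(1-t_\nu)^2v^2\rangle$ to both sides and use $1-t_\nu\le1$. This gives

$$y_\nu^2\le y_{\nu-1}^2+2y_\nu\,\mathcal E(v)^{1/2},$$

and therefore $y_\nu\le y_{\nu-1}+2\mathcal E(v)^{1/2}$. By induction,

$$\langle\mu_{N_c},v^2\rangle\le4N_c^2\,\mathcal E(v). \tag{5.3}$$

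It remains to compare $g_\theta$ with $\mu_{N_c}$. Define $\Theta^\nu:X\to\mathbb R^{N_c}$ by

$$\Theta^0=0,\qquad \Theta^\nu=(1-t_\nu)\Theta^{\nu-1}+t_\nu\mathbf e_\nu.$$

The $\nu$-th component of $\Theta^{N_c}$ is the sum of the $\theta_i$ of color $\nu$. No edge meets two sets $X_i$ of the same color, so $g_\theta=g_{\Theta^{N_c}}$. For an edge $xy\in E$,

$$\Theta^\nu(x)-\Theta^\nu(y)=(1-t_\nu(x))\bigl(\Theta^{\nu-1}(x)-\Theta^{\nu-1}(y)\bigr)+(t_\nu(x)-t_\nu(y))\bigl(\mathbf e_\nu-\Theta^{\nu-1}(y)\bigr).$$

The last vector has length at most $\sqrt2$, since the entries of $\Theta^{\nu-1}$ are nonnegative with sum at most one. Minkowski's inequality over the edges at $x$ gives

$$g_{\Theta^\nu}^{1/2}\le(1-t_\nu)\,g_{\Theta^{\nu-1}}^{1/2}+\sqrt2\,g_{t_\nu}^{1/2}.$$

If $g_{\Theta^{\nu-1}}\le2(\nu-1)\mu_{\nu-1}$, the Cauchy–Schwarz inequality and (2.9) then give $g_{\Theta^\nu}\le2\nu\mu_\nu$. Hence $g_\theta\le2N_c\mu_{N_c}$, and (5.3) completes the proof. ∎

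Combining these lemmas with (2.7), we find a constant $C_H\lesssim1$ such that, for $\theta=\theta^{glb}$ or $\theta^{loc}$,

$$s(v)\le C_H\,a(v)\qquad\forall v\in V_l,\quad l=1,\dots,N. \tag{5.4}$$

**Theorem 5.3.** *Let $\rho$ be admissible, and let $\theta=\theta^{glb}$ or $\theta^{loc}$. For every $u\in V_h$,*

$$\|u\|_*^2\le\sum_ia(\theta_iu)\lesssim a(u)+s(u)\lesssim\|u\|_*^2. \tag{5.5}$$

*In particular, $M_1$ is spectrally equivalent to $A+\operatorname{diag}(g_\theta)$. For every coarse space $V_0\subset V_h$,*

$$\kappa(M^{-1}A)\simeq1+\max_{u\ne0}\min_{u_0\in V_0}\frac{a(u_0)+s(u-u_0)}{a(u)}. \tag{5.6}$$

*Proof.* The first inequality in (5.5) holds by the definition of $\|\cdot\|_*$. The second is Lemma 4.1 with $D=\Omega_i'$, summed over $i$. For the third, let $u=\sum_iu_i$ be any decomposition with $u_i\in V_i$. By (3.2) and (5.4),

$$a(u)+s(u)\le N_c\sum_i\bigl(a(u_i)+s(u_i)\bigr)\le N_c(1+C_H)\sum_ia(u_i).$$

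Minimizing over all decompositions proves (5.5).

To obtain (5.6), insert (5.5) into the definition of $K(V_0)$. Then use $a(u_0)+a(u-u_0)\simeq a(u)+a(u_0)$ and (3.1). ∎

The second inequality in (5.5) holds for every partition of unity, and it is the one used in [18]. The third says that, for our choice, nothing but a constant is lost in that step.

We turn to the space $V_{pu}$. Its upper bound is proved in the usual way.

**Lemma 5.4.** *For every $\theta\in\mathcal P$, $L\ge0$ and $\Lambda>0$,*

$$K(V_{pu})\lesssim b_{L+1}(1+\Lambda^{-1}).$$

*Proof.* Let $v_i=u|_{\omega_{i,L}}$. Put $u_0=\sum_i\theta_i\pi_iv_i$ and $u_i=\theta_i(v_i-\pi_iv_i)$, so that $u=u_0+\sum_iu_i$. By Lemma 4.1 and (2.2),

$$a(u_i)\lesssim(1+\Lambda^{-1})\,a_{\omega_{i,L}}(u).$$

An element of $\Omega_l$ can lie in $\omega_{i,L}$ only if $i\in B(l,L+1)$. We sum over $i$ and use (3.3). ∎

The Hardy inequality now allows us to compare $\dim V_{pu}$ with the size of other coarse spaces. The mesh and the subdomains are kept fixed.

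**Definition 5.5.** A *local construction of range $q\geq0$ and constant $K_*$* assigns to every admissible coefficient $\rho$ subspaces $W_j(\rho)\subset V_h$ and integers $m_j(\rho)\ge\dim W_j(\rho)$, $j=1,\dots,N$, such that:

1. the functions in $W_j(\rho)$ vanish outside $\omega_{j,q}$;
2. $m_j(\rho)$ depends only on the restriction of $\rho$ to $\omega_{j,q}$;
3. $K\bigl(\sum_jW_j(\rho)\bigr)\le K_*$ for every admissible $\rho$.

The basis functions need not come from eigenproblems or from a partition of unity, and their shapes may depend on $\rho$ everywhere.

The following are local constructions of range zero, for a fixed tolerance and a fixed partition of unity:

- the GenEO space [14];
- the space $V_{pu}$ with $L=0$, by Lemma 5.4;
- under (2.3), the space $V_{cem}$, by Theorem 4.3. Here $m_j=\tilde l_j$ is the number of basis functions used in [18].

In these examples the partition of unity may first be tuned to the coefficient of interest and then held fixed.

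**Theorem 5.6.** *Let $\rho$ be admissible, and let $\theta=\theta^{glb}$ or $\theta^{loc}$. Consider any local construction of range $q$ and constant $K_*$. Define $V_{pu}$ with*

$$L=2q+1,\qquad \Lambda=(N_cC_HK_*)^{-1}.$$

*Then the basis functions of $V_{pu}$ are supported in the subdomains $\Omega_i'$, and*

$$l_i\le\sum_{j\in B(i,q+1)}m_j(\rho),\qquad i=1,\dots,N. \tag{5.7}$$

*Consequently,*

$$\dim V_{pu}\le b_{q+1}\sum_jm_j(\rho),\qquad \kappa(M^{-1}A)\lesssim b_{2q+2}\,K_*.$$

*Proof.* The condition number bound follows from Lemma 5.4, (3.1) and $K_*\ge1/(N_c+1)$. The dimension bound follows by summing (5.7) over $i$.

To prove (5.7), fix $i$ and write $\omega=\omega_{i,L}$. We test the other construction on a coefficient that nearly insulates $\omega$. Let $\rho^\varepsilon=\rho$ in $\omega$ and $\rho^\varepsilon=\varepsilon\rho$ outside. This coefficient is admissible, and we denote its energy by $a^\varepsilon$. The forms $s_i$ and $s$ remain those of $\rho$.

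Let $Z\subset V_h$ be the span of $\phi_1^{(i)},\dots,\phi_{l_i}^{(i)}$, extended by zero at the nodes outside $\omega$. The form $a_\omega-\Lambda s_i$ is negative definite on $Z$, and $a^\varepsilon\to a_\omega$ as $\varepsilon\to0$. We can therefore fix $\varepsilon>0$ such that

$$a^\varepsilon(v)<\Lambda\,s_i(v)\qquad\forall v\in Z\setminus\{0\}. \tag{5.8}$$

If $j\in B(i,q+1)$, then $\omega_{j,q}\subset\omega$, so $m_j(\rho^\varepsilon)=m_j(\rho)$. If $j\notin B(i,q+1)$, then $\omega_{j,q}$ does not meet $\Omega_i'$. In that case the functions in $W_j(\rho^\varepsilon)$ vanish at all nodes involved in $s_i$.

Suppose that (5.7) fails. By counting dimensions, there is a nonzero $v\in Z$ that is $s_i$-orthogonal to $W=\sum_jW_j(\rho^\varepsilon)$. By property 3, we can write

$$v=v_0+\sum_{j\ge1}v_j,\qquad v_0\in W,\quad v_j\in V_j,\quad \sum_{j\ge1}a^\varepsilon(v_j)\le K_*\,a^\varepsilon(v).$$

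Only the $v_j$ with $j\in B(i,1)$ can be nonzero on $\Omega_i'$. They are supported in $\omega$, so $a(v_j)=a^\varepsilon(v_j)$ for these indices. The orthogonality, (3.2), $s_i\le s$, (5.4) and (5.8) now give

$$
\begin{aligned}
s_i(v)\le s_i(v-v_0)&\le N_c\sum_{j\in B(i,1)}s(v_j)\le N_cC_H\sum_{j\in B(i,1)}a^\varepsilon(v_j)\\
&\le N_cC_HK_*\,a^\varepsilon(v)<N_cC_HK_*\Lambda\,s_i(v)=s_i(v).
\end{aligned}
$$

This contradiction proves (5.7). ∎

With $\theta=\theta^{loc}$, the whole construction of $V_{pu}$ is local: the functions attached to $\Omega_i'$ depend only on $\rho$ in $\omega_{i,\max(L,N_c)}$. The number of layers involved does not depend on the contrast.

## 6. An example

We show that the reduction in dimension can be arbitrarily large. Divide the unit square into $n\times n$ squares $\Omega_i$ of side $H=1/n$, with $n\ge2$. Use a uniform grid of spacing $h$, where $H/h$ is a multiple of $8$, and cut each cell into two triangles along the same diagonal. Distances are measured in the maximum norm. Let $\Omega_i'$ consist of the points of $\overline\Omega$ within $H/4$ of $\Omega_i$. Then $N_c=4$, $b_1\le9$ and $b_2\le25$.

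**Proposition 6.1.** *There are absolute constants $\Lambda_0,C>0$ with the following property. For every $\tilde\theta\in\mathcal P$ and every tolerance used to define $V_{aux}$, there is a two-valued coefficient for which*

$$\dim V_{aux}\ge n(n-1)\frac{H}{8h}.$$

*For the same coefficient, the space $V_{pu}$ with $\theta=\theta^{glb}$ or $\theta^{loc}$, $L=1$ and $\Lambda=\Lambda_0$ satisfies*

$$\dim V_{pu}\le n^2,\qquad \kappa(M^{-1}A)\le C.$$

*Proof.* Take one of the $n(n-1)$ pairs of horizontally adjacent subdomains, and let $\Omega_i$ be the left one. Consider the horizontal segments of length $H/2$ centered on the common side, at heights $H/4+4jh$ above the bottom of $\Omega_i$, for $0\le j<H/(8h)$.

On each segment, $\tilde\theta_i$ equals $1$ at the left end and $0$ at the right end. Choose a grid edge of the segment on which $\tilde\theta_i$ is not constant, and call the triangle above it an *inclusion*. Doing this for all pairs gives $n(n-1)H/(8h)$ inclusions, at mutual distance at least $3h$. Let $\rho=\eta\ge1$ on the inclusions and $\rho=1$ elsewhere.

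For an inclusion $\tau$, let $v_\tau\in V_h$ equal $1$ at the vertices of $\tau$ and $0$ at all other nodes. These functions have disjoint supports. The energy $a(v_\tau)$ is independent of $\eta$, whereas

$$\tilde s_\tau(v_\tau)\ge\eta\,|\tau|\,\bigl|\nabla\tilde\theta_i|_\tau\bigr|^2\to\infty\quad\text{as }\eta\to\infty.$$

For large $\eta$, the inertia characterization after (2.2) shows that each $\tilde l_l$ is at least the number of inclusions in $\Omega_l$. This proves the first assertion.

For the second, choose a tensor product partition of unity $\{\theta_j^0\}$ on $\overline\Omega$ with Lipschitz constants $\lesssim1/H$, such that $\theta_j^0$ vanishes at distance $H/8$ or more from $\Omega_j$. Let $P$ send the three vertices of each inclusion to one of them and fix all other nodes. Since $P$ moves nodes by at most $h\le H/8$, the functions $\hat\theta_j=\theta_j^0\circ P$ form an element of $\mathcal P$.

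We have $d_e\hat\theta_j=0$ on the edges of the inclusions. On all other edges, $\rho_e\le2$ and $|d_e\hat\theta_j|\lesssim h/H$. Hence $g_{\hat\theta_j}\lesssim h^2/H^2$, uniformly in $\eta$.

Let $\omega=\omega_{i,1}$ and $v\in V(\omega)$. At the nodes of $\Omega_i'$ we have $v=\sum_{j\in B(i,1)}\hat\theta_jv$. By (3.2), (5.4) and Lemma 4.1,

$$s_i(v)\lesssim\sum_{j\in B(i,1)}a(\hat\theta_jv)\lesssim a_\omega(v)+H^{-2}\|v\|_{L^2(\omega)}^2.$$

The region $\omega$ is a rectangle with sides between $H$ and $4H$, and $\rho\ge1$. By the Poincaré inequality, $s_i(v)\le C_1a_\omega(v)$ whenever $v$ has mean zero, with an absolute constant $C_1$.

For $\Lambda_0=1/C_1$, the form $a_\omega-\Lambda_0s_i$ is therefore nonnegative on a subspace of codimension at most one. Hence $l_i\le1$ for every $i$. Lemma 5.4 and (3.1) give the condition number bound. ∎
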